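\documentclass{amsproc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PG}{\mathrm{PG}}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\wps}{w_{\mathrm{p}}}
\newcommand{\defeq}{\triangleq}

\begin{document}

\title[Minimal Pseudo-Codewords of Full Support]
      {Minimal Pseudo-Codewords of Full Support \\
       of Projective Geometry Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Smarandache and Wauer showed that every line of $\PG(2,q)$ gives a minimal
pseudo-codeword with no zero entry. We determine all minimal pseudo-codewords
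with this property, for the point--line incidence matrix of any projective
plane of order $q\geq 3$. If $q\geq 5$ there is, up to scaling, one for each
line, one for each non-incident point--line pair, and no other. For $q=3$ and
$q=4$ there is a third family, built on triangles. This rigidity disappears as
soon as one zero is allowed: for $q\geq 4$, at least $2^{q-2}$ pairwise
non-proportional minimal pseudo-codewords vanish at a prescribed point and
nowhere else. We also trace the exceptional family for $q=4$ to Hermitian
unitals, and show that the point--hyperplane matrices of $\PG(t,q)$, $t\geq3$,
have no minimal pseudo-codeword of full support.
\end{abstract}

\maketitle

\section{Introduction}

Under linear programming (LP) decoding, the behavior of a code is governed by
the edges of its fundamental cone, the minimal pseudo-codewords. For the
type-I PG-LDPC codes of~\cite{KLF} these vectors were investigated
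in~\cite{VSKTV,VS,SW,SV}, mostly at the low end of the pseudo-weight spectrum.
A classification at that end would include a classification of hyperovals, and
for this reason a complete list is regarded in~\cite[Sec.~4]{VS} as out of
reach. We look instead at the minimal pseudo-codewords whose support is the
whole plane. Smarandache and Wauer~\cite[Th.~3.12]{SW} found one family of
them, with entry $q$ on a line and entry $1$ elsewhere. We ask which others
exist, and we answer this question completely.

Our setting is the following. Let $\Pi$ be a projective plane of order $q$,
with $n\defeq q^2+q+1$ points and as many lines. Let $\mathsf{H}$ be its
$n\times n$ incidence matrix, with rows indexed by lines, and let
$\mathcal{C}$ be the binary code with parity-check matrix $\mathsf{H}$. The
type-I PG-LDPC codes are obtained for $\Pi=\PG(2,q)$ with $q$ a power of $2$.
Unless we say otherwise, $\Pi$ need not be Desarguesian and $q$ may be odd.

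\begin{example}\label{ex:q4}
In $\PG(2,4)$ choose a triangle $P_0Q_1Q_2$, and let $L_0$ be the side
$Q_1Q_2$. The vector of~\cite{SW} is $4$ on $L_0$ and $1$ elsewhere. Raising
its entry at $P_0$ from $1$ to $7$ gives a second minimal pseudo-codeword. A
third one is $13$ at $P_0$, $10$ at the three non-vertex points of $L_0$, $4$
at the six non-vertex points of the other two sides, and $1$ elsewhere. We will
see that the first two exist in every plane of order at least $3$, that the
third has an analogue only for $q=3$, and that there is nothing else.
\end{example}

Section~\ref{sec:background} fixes the notation and recalls the earlier
results. Everything new is in Section~\ref{sec:results}. The classification is
Theorem~\ref{th:main}. For $q\geq5$ it gives exactly $n(q^2+1)$ edges of full
support, whereas by Theorem~\ref{th:zeros} the number of edges with a single
zero is at least exponential in $q$. We then follow the edges of full support
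to their endpoints in the fundamental polytope, which explains the third vector
of Ex.~\ref{ex:q4}, and we treat higher dimensions.
Section~\ref{sec:conclusions} lists what remains open.

\section{Background and Definitions}\label{sec:background}

Vectors in $\mathbb{R}^n$ are indexed by the points of $\Pi$. For a set $X$ of
points we write $v(X)\defeq\sum_{P\in X}v_P$, so that $v(\Pi)$ is the sum of
all entries of $\vv$. The LP decoder minimizes a linear function over the
\emph{fundamental polytope} $\mathcal{P}$, which consists of the vectors whose
restriction to each line is a convex combination of binary words of even
weight. The conic hull of $\mathcal{P}$ is the \emph{fundamental cone}
$\mathcal{K}$.

\begin{lemma}[\cite{FWK,KV}]\label{lem:cone}
The polytope $\mathcal{P}$ is the set of all $\vx\in[0,1]^n$ such that
\begin{equation}\label{eq:polytope}
  \sum_{P\in F}(1-x_P)+\sum_{P\in L\setminus F}x_P\geq 1
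\end{equation}
for every line $L$ and every $F\subseteq L$ of odd size. For each
$\vc\in\mathcal{C}$, the map $\vx\mapsto|\vx-\vc|$, taken entrywise, is an
affine automorphism of $\mathcal{P}$. The cone $\mathcal{K}$ is the set of all
$\vomega$ with non-negative entries such that
\begin{equation}\label{eq:cone}
  \omega(L)\geq 2\omega_P \qquad\text{for every line $L$ and every $P\in L$.}
\end{equation}
\end{lemma}

The elements of $\mathcal{K}$ are the \emph{pseudo-codewords}. A non-zero
pseudo-codeword is \emph{minimal} if it spans an edge of $\mathcal{K}$.
Equivalently, the defining inequalities that it meets with equality, including
those of the form $\omega_P\geq0$, have rank $n-1$. We always count minimal
pseudo-codewords up to scaling. A pseudo-codeword has \emph{full support} if all
its entries are positive. The AWGNC pseudo-weight is
$\wps(\vomega)\defeq\lVert\vomega\rVert_1^2/\lVert\vomega\rVert_2^2$.

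\begin{example}\label{ex:known}
The \emph{line vector} of a line $L_0$ is $q$ on $L_0$ and $1$ elsewhere.
In~\cite[Th.~3.12]{SW} it is shown to be minimal, with pseudo-weight
$(2q+1)^2/(q+2)$. For $q=2$ the minimal pseudo-codewords are the seven non-zero
codewords and the seven line vectors, see~\cite[Sec.~6.1]{SV}, so our question
is already settled there. For $q=4$ all minimal pseudo-codewords were enumerated
by computer, and histograms of their pseudo-weights appear in~\cite{VS,SV}. Our
list for $q=4$ is therefore implicit in that computation. We know of no earlier
classification of the vectors of full support for any $q>4$.
\end{example}

\section{Minimal Pseudo-Codewords of Large Support}\label{sec:results}

The lines through a point $P$ cover every other point exactly once. Hence every
$\vv\in\mathbb{R}^n$ satisfies
\begin{equation}\label{eq:pencil}
  \sum_{L\ni P}v(L)=v(\Pi)+q\,v_P .
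\end{equation}
This count underlies the bound $\omega(\Pi)\geq(q+2)\omega_P$
of~\cite[Lemma~3.1]{SW} and~\cite{VS}. We will use it as an equation, applied
to the entries of a pseudo-codeword in decreasing order.

Given $\vomega$, we call a point $P$ the \emph{peak} of a line $L\ni P$ if
$\omega(L)=2\omega_P$ and $\omega_P$ is strictly larger than every other entry
on $L$. On a line with a peak, all the inequalities~\eqref{eq:cone} hold.

\begin{lemma}\label{lem:peaks}
If $\vomega$ is a minimal pseudo-codeword of full support, then every line,
with at most one exception, has a peak.
\end{lemma}

\begin{proof}
No inequality $\omega_P\geq0$ is met with equality, so at least $n-1$ of the
inequalities~\eqref{eq:cone} are. A line carries at least three positive
entries, so equality in~\eqref{eq:cone} makes $P$ the peak of $L$. In
particular each of the $n$ lines contributes at most one equality.
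\end{proof}

The next lemma supplies the rank computations of this paper.

\begin{lemma}\label{lem:rank}
Let $\vomega\in\mathbb{R}^n$, and let $\mathcal{E}$ be a non-empty set of lines
such that every line $L\notin\mathcal{E}$ has a peak $p(L)$. Let $\kappa_P$ be
the number of lines $L\notin\mathcal{E}$ with $p(L)=P$, and assume that
$\kappa_P\neq q/2$ for all $P$. Then the space
\[
  V\defeq\{\vv\in\mathbb{R}^n \mid v(L)=2v_{p(L)}
           \text{ for all } L\notin\mathcal{E}\}
\]
has dimension $|\mathcal{E}|$, and the map
$\vv\mapsto\big(v(\Pi),(v(E))_{E\in\mathcal{E}}\big)$ is injective on $V$.
\end{lemma}

\begin{proof}
Let $\vv\in V$ have image $(s,(s_E))$. By~\eqref{eq:pencil}, for every $P$,
\[
  (q-2\kappa_P)\,v_P
  =-s+\sum_{E\in\mathcal{E},\,E\ni P}s_E
   +2\sum_{\substack{L\notin\mathcal{E},\,L\ni P\\ p(L)\neq P}}v_{p(L)} .
\]
The last sum involves only points at which $\vomega$ is strictly larger than at
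$P$. If we order the points by decreasing $\omega_P$, this system is triangular
with non-zero diagonal. It therefore has a unique solution for each
$(s,(s_E))$, which proves injectivity.

For $s=q+2$ and all $s_E=2$, the unique solution is the all-ones vector, since
$q-2\kappa_P=-(q+2)+2(q+1-\kappa_P)$. But the line sums of that vector are
$q+1\neq2$. So the map is not onto, and $\dim V\leq|\mathcal{E}|$. Equality
holds because $V$ is defined by $n-|\mathcal{E}|$ equations.
\end{proof}

\subsection{Classification of the Vectors of Full Support}

Let $L_0$ be a line and $P_0$ a point not on it. The \emph{antiflag vector} of
$(P_0,L_0)$ is $2q-1$ at $P_0$, $q$ on $L_0$, and $1$ elsewhere. It is obtained
from the line vector by raising one entry as far as possible, an operation that
Vontobel and Smarandache~\cite[Ex.~9 and~14]{VS} apply to sums of codewords.
For $q\in\{3,4\}$ and distinct points $Q_1,Q_2\in L_0$, the \emph{triangle
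vector} has the following entries.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}\hline
 & $P_0$ & $Q_1,Q_2$ & rest of $L_0$ & rest of $P_0Q_1$ and $P_0Q_2$
 & elsewhere\\ \hline\hline
$q=3$ & $13$ & $3$ & $11$ & $5$ & $1$\\ \hline
$q=4$ & $13$ & $1$ & $10$ & $4$ & $1$\\ \hline
\end{tabular}
\end{center}

\begin{lemma}\label{lem:exist}
The line and antiflag vectors for $q\geq3$, and the triangle vectors for
$q\in\{3,4\}$, are minimal pseudo-codewords. For each of them, every line other
than $L_0$ has a peak.
\end{lemma}

\begin{proof}
For line and antiflag vectors, the peaks come from $q=q\cdot1$ and
$2q-1=q+(q-1)\cdot 1$. For a triangle vector, a line other than $L_0$ contains
no vertex, or only $P_0$, or only one $Q_i$, or both $P_0$ and one $Q_i$. The
corresponding equalities are
\begin{align*}
 q=3:&\quad 11=5+5+1,\quad 13=11+1+1,\quad 5=3+1+1,\quad 13=5+5+3,\\
 q=4:&\quad 10=2\cdot4+2\cdot1,\quad 13=10+3\cdot1,\quad 4=4\cdot1,\quad
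      13=3\cdot4+1.
\end{align*}
In all cases the largest entry on $L_0$ occurs at least twice, so
\eqref{eq:cone} also holds on $L_0$.

Now take $\mathcal{E}=\{L_0\}$ in Lemma~\ref{lem:rank}. For the three families
the numbers $\kappa_P$ lie in $\{0,q\}$, $\{0,q-1,q+1\}$, and
$\{0,1,q-1,q+1\}$, respectively. None of them equals $q/2$, so $\dim V=1$.
\end{proof}

Our main result says that the list is complete.

\begin{theorem}\label{th:main}
Let $\Pi$ be a projective plane of order $q\geq3$. Up to scaling, its minimal
pseudo-codewords of full support are exactly the line vectors, the antiflag
vectors and, if $q\in\{3,4\}$, the triangle vectors.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:exist} it remains to show that a minimal pseudo-codeword
$\vomega$ of full support is on the list. By Lemma~\ref{lem:peaks} there is a
line $L_0$ such that all other lines have a peak. We call the points off $L_0$
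\emph{affine}, and we set $\varepsilon_P\defeq1$ for $P\in L_0$ and
$\varepsilon_P\defeq0$ otherwise. Let $\mu_L$ be the largest entry on the line
$L$, and put
\[
  y\defeq\mu_{L_0},\qquad \sigma\defeq\omega(L_0)-2y\geq0,\qquad
  D_P\defeq\sum_{L\ni P}(\mu_L-\omega_P).
\]
Since $\omega(L)=2\mu_L$ for $L\neq L_0$, equation~\eqref{eq:pencil} becomes
\begin{equation}\label{eq:basic}
  \omega(\Pi)=(q+2)\,\omega_P+2D_P+\sigma\varepsilon_P
  \qquad\text{for all } P.
\end{equation}
A point of $L_0$ is \emph{heavy} if its entry is $y$, and \emph{light}
otherwise. Let $\ell$ be the number of light points. All entries are positive,
so
\begin{equation}\label{eq:sigma}
  \sigma\geq(q-1-\ell)\,y,\qquad\text{with strict inequality if } \ell\geq1 .
\end{equation}

\medskip\noindent\emph{Case 1: no affine entry exceeds $y$.}
Let $R$ be an affine point with the largest affine entry $\rho$. The line
joining $R$ to a heavy point has a peak, so $\rho<y$. At a heavy point $D_P=0$,
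so $\omega(\Pi)=(q+2)y+\sigma$, and~\eqref{eq:basic} reads
\begin{equation}\label{eq:case1}
  (q+2)(y-\omega_P)+\sigma(1-\varepsilon_P)=2D_P .
\end{equation}
A light point $Q$ with $\omega_Q\geq\rho$ would have $D_Q=y-\omega_Q$, which
contradicts~\eqref{eq:case1}. Hence all light entries are smaller than $\rho$.
It follows that $D_R=(q+1-\ell)(y-\rho)$, and~\eqref{eq:case1} gives
$\sigma=(q-2\ell)(y-\rho)$. In particular $q-2\ell\geq0$. If $\ell\geq1$, then
$\sigma\leq(q-2\ell)y\leq(q-1-\ell)y$, contrary to~\eqref{eq:sigma}.

So $\ell=0$ and $\sigma=(q-1)y$. Every affine point has
$D_P=(q+1)(y-\omega_P)$, and~\eqref{eq:case1} yields $\omega_P=y/q$. Thus
$\vomega$ is a multiple of a line vector.

\medskip\noindent\emph{Case 2: the largest entry $M$ of $\vomega$ exceeds $y$.}
This entry occurs at a single affine point $P_0$, since the line through two
such points would have no peak. By~\eqref{eq:basic} at $P_0$ we have
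$\omega(\Pi)=(q+2)M$. For $P\neq P_0$ the line $PP_0$ contributes $M-\omega_P$
to $D_P$. Let $D'_P$ be the contribution of the other $q$ lines through $P$.
Then
\begin{equation}\label{eq:case2a}
  q(M-\omega_P)=2D'_P+\sigma\varepsilon_P\qquad(P\neq P_0).
\end{equation}
Among the affine points other than $P_0$, let $R$ have the largest entry
$\rho$. If $\rho\geq y$, then $D'_R=0$ and~\eqref{eq:case2a} gives $\rho=M$,
which is false. So $\rho<y$. Heavy points therefore have $D'_P=0$, whence
$\sigma=q(M-y)>0$ and
\begin{equation}\label{eq:case2b}
  q(y-\omega_P)+\sigma(1-\varepsilon_P)=2D'_P\qquad(P\neq P_0).
\end{equation}
A light point $Q$ with $\omega_Q\geq\rho$ would have $D'_Q=y-\omega_Q$, which
contradicts~\eqref{eq:case2b} because $q\neq2$. Hence all light entries are
smaller than $\rho$, and $D'_R=h(y-\rho)$, where $h\leq q+1-\ell$ is the number
of heavy points off the line $RP_0$. Now~\eqref{eq:case2b} gives
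$\sigma=(2h-q)(y-\rho)$. Thus $2h-q>0$, and from $\rho>0$
and~\eqref{eq:sigma} we get
\[
  (q-1-\ell)\,y\leq\sigma<(2h-q)\,y\leq(q+2-2\ell)\,y .
\]
We conclude that $\ell\leq2$.

For a line $L\neq L_0$ that misses $P_0$, put
$\delta_L\defeq\frac2q(y-\mu_L)$. This is zero if $L$ meets $L_0$ in a heavy
point, and positive otherwise. With $c\defeq y-\sigma/q$,
equation~\eqref{eq:case2b} at an affine point $P\neq P_0$ can be rewritten as
\begin{equation}\label{eq:affine}
  \omega_P=c-\sum_{L\ni P,\ L\not\ni P_0}\delta_L .
\end{equation}
We go through the three values of $\ell$. Below, a \emph{heavy line} is a line
other than $L_0$ through a heavy point. Its peak is $P_0$ if it contains $P_0$,
and the heavy point otherwise.

\smallskip\noindent\emph{Subcase $\ell=0$.}
All affine points other than $P_0$ have entry $c$. A heavy line missing $P_0$
gives $y=qc$, and one through $P_0$ gives $M=y+(q-1)c=(2q-1)c$. Thus $\vomega$
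is a multiple of an antiflag vector.

\smallskip\noindent\emph{Subcase $\ell=1$.}
Let $Q$ be the light point. By~\eqref{eq:affine}, the affine points of $P_0Q$
other than $P_0$ have entry $c$. On each line through $Q$ other than $L_0$ and
$P_0Q$, the affine entries are equal to each other and smaller than $c$. The
peak of such a line must be $Q$, so these entries equal
$e\defeq\omega_Q/q<c$. A heavy line missing $P_0$, a heavy line through $P_0$,
and the line $P_0Q$ give, respectively,
\[
  y=c+(q-1)e,\qquad M=y+(q-1)e,\qquad M=(q-1)c+qe .
\]
Hence $(q-2)(c-e)=0$, a contradiction.

\smallskip\noindent\emph{Subcase $\ell=2$.}
Let $Q_1,Q_2$ be the light points, and let $L\neq L_0$ be a line through $Q_1$
that misses $P_0$. By~\eqref{eq:affine} its largest affine entry is
$c-\delta_L$, taken on $P_0Q_2$. Therefore
\[
  \max\{c-\delta_L,\ \omega_{Q_1}\}+\tfrac q2\,\delta_L=y .
\]
As $q>2$, the left-hand side is strictly increasing in $\delta_L$, so
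$\delta_L$ is the same for all these lines. The same holds at $Q_2$.
By~\eqref{eq:affine}, $\vomega$ has a constant value $e$ off the sides of the
triangle $P_0Q_1Q_2$, and a constant value $b_i>e$ at the non-vertex points of
$P_0Q_i$.

The two kinds of heavy lines and the line $P_0Q_1$ give
\[
  y=b_1+b_2+(q-2)e,\qquad M=y+(q-1)e,\qquad M=(q-1)b_1+\omega_{Q_1},
\]
so $\omega_{Q_1}=b_2+(2q-3)e-(q-2)b_1$. On the other hand, $L$ carries the
entries $\omega_{Q_1}$, $b_2$, and $q-1$ times $e$. It has a peak, so
$\omega_{Q_1}=b_2\pm(q-1)e$. The plus sign would give $b_1=e$. Hence the minus
sign holds and $(q-2)b_1=(3q-4)e$. By symmetry,
\[
  b_1=b_2=\frac{3q-4}{q-2}\,e,\qquad
  \omega_{Q_1}=\omega_{Q_2}=\frac{-q^2+6q-6}{q-2}\,e .
\]
For $q\geq3$ the last number is positive only if $q\in\{3,4\}$. In these two
cases, setting $e=1$ gives the triangle vectors.
\end{proof}

\begin{corollary}\label{cor:count}
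The number of minimal pseudo-codewords of full support is $n(q^2+1)$ for
$q\geq5$, and $21+336+3360=3717$ for $q=4$. For $q\geq5$ their pseudo-weights
are
\[
  \frac{(2q+1)^2}{q+2}\qquad\text{and}\qquad
  \frac{(q+2)^2(2q-1)^2}{q\,(q^2+6q-4)} .
\]
For every $q$, a minimal pseudo-codeword of full support satisfies
$\wps(\vomega)\leq(2q+1)^2/(q+2)$, with equality only for multiples of line
vectors.
\end{corollary}

\begin{proof}
There are $n$ lines and $nq^2$ pairs $(P_0,L_0)$, and each pair admits
$\binom{q+1}{2}$ choices of $\{Q_1,Q_2\}$. An antiflag vector has
$\lVert\vomega\rVert_1=(q+2)(2q-1)$ and
$\lVert\vomega\rVert_2^2=q(q^2+6q-4)$. The first displayed value exceeds the
second by
\[
  \frac{8(q-1)^3(q+1)}{q(q+2)(q^2+6q-4)}>0 .
\]
The triangle vectors have pseudo-weight $325/41<49/5$ for $q=3$, and
$169/16<27/2$ for $q=4$. The case $q=2$ is Ex.~\ref{ex:known}.
\end{proof}

The inequality in Cor.~\ref{cor:count} is the full-support case of the
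conjecture stated as~\cite[Th.~3.14]{SW}. We make no claim about that
conjecture for smaller supports.

\subsection{Vectors with Few Zeros}

In view of Theorem~\ref{th:main} one might expect a short list also when a few
zeros are allowed. The following theorem shows that a single zero already rules
this out.

\begin{theorem}\label{th:zeros}
Let $\Pi$ have order $q\geq4$, and let $Z$ be a set of $z$ collinear points,
where $1\leq z\leq q-2$ and $z\neq q/2$. Then at least
\[
  \sum_{0\leq k<q/(2z)}\binom qk
\]
minimal pseudo-codewords vanish on $Z$ and nowhere else. In particular, at
least $2^{q-2}$ minimal pseudo-codewords have their only zero at a prescribed
point.
\end{theorem}

\begin{proof}
Choose a line $L_0\supseteq Z$, a point $O\in L_0\setminus Z$, and a second
line $L_1$ through $O$. Let $A\subseteq L_1\setminus\{O\}$ be any set whose
size $k$ satisfies $2zk<q$. We call the $zk$ lines that join a point of $Z$ to
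a point of $A$ \emph{connectors}. For $P\notin L_0\cup L_1$, let $\theta_P$ be
the number of connectors through $P$. Define
\[
 \omega_P\defeq
 \begin{cases}
  0 & P\in Z,\\
  2q-2k & P\in L_0\setminus(Z\cup\{O\}),\\
  3q-2z-2k & P\in A,\\
  q-2k & P\in L_1\setminus(A\cup\{O\}),\\
  (q^2-2zk)/(q-1) & P=O,\\
  (q-2zk)/(q-1)+2\theta_P & P\notin L_0\cup L_1 .
 \end{cases}
\]
We have $2k<q$, and also $2z<q$ if $A\neq\emptyset$. So all entries off $Z$ are
positive.

We first show that every line other than $L_0$ and $L_1$ has a peak. If such a
line passes through $O$, it meets each connector in one of its other $q$
points. The entries at these points add up to
$q(q-2zk)/(q-1)+2zk=\omega_O$, so $O$ is the peak.

Now let $L$ miss $O$, and let it meet $L_0$ in $X$ and $L_1$ in $Y$. Let
$\alpha,\beta\in\{0,1\}$ indicate whether $X\in Z$ and whether $Y\in A$.
Exactly $(z-\alpha)(k-\beta)$ connectors avoid both $X$ and $Y$, and $L$ is
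itself a connector if and only if $\alpha\beta=1$. Hence
\begin{align*}
  \omega(L\setminus\{X,Y\})
  &=q-2zk+2(z-\alpha)(k-\beta)+2(q-1)\alpha\beta\\
  &=q-2\alpha k-2\beta z+2\alpha\beta q .
\end{align*}
For $(\alpha,\beta)=(0,0)$ this is $q=\omega_X-\omega_Y$, so $X$ is the peak.
For $(1,0)$, $(0,1)$, and $(1,1)$ it is $q-2k$, $q-2z$, and $3q-2z-2k$. Each of
these equals $\omega_Y-\omega_X$, so $Y$ is the peak.

Next we check~\eqref{eq:cone} on the two remaining lines. On $L_0$ the entry
$2q-2k>q$ occurs at least $q-z\geq2$ times, and $\omega_O<2q$, so
\eqref{eq:cone} holds. On $L_1$ we have $\omega_O>q$ and
\[
  \omega(L_1)=k(3q-2z-2k)+(q-k)(q-2k)+\omega_O=q\,\omega_O>q^2 .
\]
The entries on $L_1\setminus\{O\}$ are at most $3q-4\leq q^2/2$, so
\eqref{eq:cone} holds here too. Thus $\vomega\in\mathcal{K}$.

To prove minimality, take $\mathcal{E}=\{L_0,L_1\}$ in Lemma~\ref{lem:rank}. In
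the six cases of the definition of $\vomega$, the number $\kappa_P$ is $0$,
$q-k$, $q$, $z$, $q-1$, and $0$. None of these is $q/2$, so $\dim V=2$. The
indicator vector of $(L_0\cup L_1)\setminus\{O\}$ lies in $V$ and does not
vanish on $Z$. So the only vectors of $V$ that vanish on $Z$ are the multiples
of $\vomega$, and $\vomega$ is minimal.

Finally, $A$ consists of the points of $L_1\setminus\{O\}$ whose entry exceeds
the entries on $L_0\setminus\{O\}$. Different sets $A$ therefore give different
edges. For $z=1$ their number is $\sum_{k<q/2}\binom qk\geq2^{q-2}$.
\end{proof}

\begin{remark}
The collineation group of $\PG(2,q)$ has order less than $q^8\log_2q$. For
$q\geq5$ it has two orbits on the edges of full support, while the number of
its orbits on the edges with one zero grows at least exponentially in $q$.
\end{remark}

\subsection{Vertices of the Fundamental Polytope}

In this subsection $\Pi=\PG(2,q)$ and $q$ is a power of $2$. We call a vertex
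of $\mathcal{P}$ \emph{totally fractional} if none of its entries is $0$ or
$1$. These are the outputs of the LP decoder in which no bit is decided.

\begin{corollary}\label{cor:adjacent}
Let $q\neq4$ be a power of $2$. The totally fractional vertices of
$\mathcal{P}$ that are adjacent to some codeword are exactly the vectors
$\big|\frac{q}{q+1}\mathbf{1}-\vc\big|$ with $\vc\in\mathcal{C}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:main} and Ex.~\ref{ex:known}, a totally fractional vertex
adjacent to $\mathbf{0}$ has the form $\tau\vomega$, where $\vomega$ is a line
or antiflag vector and $\tau$ is maximal with $\tau\vomega\in\mathcal{P}$. As
long as its entries are at most $1$, the restriction of $\tau\vomega$ to a line
with a peak is a convex combination of $\mathbf{0}$ and of weight-two words
containing the peak. On $L_0$ the vector $\tau\vomega$ has the constant value
$\tau q$. This is a convex combination of even words if and only if
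$\tau q\leq q/(q+1)$, as one sees by averaging the words of weight $q$ and by
taking $F=L_0$ in~\eqref{eq:polytope}.

For an antiflag vector we thus get $\tau=1/(2q-1)$, and the endpoint has entry
$1$ at $P_0$. For a line vector we get $\tau=1/(q+1)$, and the endpoint is
$\big|\frac{q}{q+1}\mathbf{1}-\vc\big|$, where $\vc$ is the codeword supported
on the complement of $L_0$. The automorphisms of Lemma~\ref{lem:cone} now give
the claim.
\end{proof}

For $q=4$ the same argument shows that the edge of a triangle vector $\vomega$
ends at $\vx=\vomega/14$. Indeed, at this point the restriction
$(10,10,10,1,1)/14$ to $L_0$ has reached $1$-norm distance exactly $1$ from the
nearest binary word, and that word is odd. The vertex $\vx$ is totally
fractional. Moreover, $\min\{x_P,1-x_P\}$ is $4/14$ at the nine non-vertex
points on the sides of the triangle, and $1/14$ elsewhere. For the coordinate
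triangle these nine points form the Hermitian curve $X^3+Y^3+Z^3=0$. We show
next that such a vertex exists for every square power of $2$. By
Cor.~\ref{cor:adjacent}, what is special about $q=4$ is that the vertex is
adjacent to a codeword.

Let $q=r^2$. A \emph{unital} is a set $U$ of $r^3+1$ points that meets every
line in one point (a tangent) or in $r+1$ points (a secant). Each point of $U$
is on one tangent, and each other point is on $r+1$ tangents. The tangents form
a unital of the dual plane, which is Hermitian if and only if $U$ is,
see~\cite{BE}. We use the theorem of Blokhuis, Brouwer, and
Wilbrink~\cite{BBW}: a unital of $\PG(2,r^2)$ is Hermitian if and only if its
indicator vector lies in the span of the lines over the prime field. Vectors
that are $q$ on a set and $1$ elsewhere, like the one below, appear as
pseudo-codewords in~\cite[Th.~12]{VS}.

\begin{theorem}\label{th:unital}
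Let $q=r^2\geq4$ be a power of $2$, and let $U$ be a unital of $\PG(2,q)$. Put
$e\defeq1/(r^3+2q-r)$, and let $\mathbf{d}$ be $qe$ on $U$ and $e$ elsewhere.
Then $\mathcal{P}$ has a vertex $\vx$ with $\min\{x_P,1-x_P\}=d_P$ for all $P$
if and only if $U$ is Hermitian.
\end{theorem}

\begin{proof}
We have $d(L)=1$ on secants and $d(L)=2qe<1$ on tangents, and the peak of a
tangent is its point of $U$. The candidates $\vx$ correspond to point sets $B$,
with $x_P=1-d_P$ on $B$ and $x_P=d_P$ off $B$. The left-hand side
of~\eqref{eq:polytope} then equals
\[
  d(L)+\sum_{P\in F\triangle(B\cap L)}(1-2d_P),
\]
and all terms of the sum are positive. On a secant the inequalities therefore
always hold. Exactly one of them is an equality if $|B\cap L|$ is odd, and none
otherwise. On a tangent they hold if and only if $|B\cap L|$ is even. In that
case exactly one is an equality, namely the one where $F\triangle(B\cap L)$
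consists of the peak. A vertex needs $n$ equalities, so it is necessary that
\begin{equation}\label{eq:parity}
  |B\cap L| \text{ is odd on all secants and even on all tangents.}
\end{equation}

Conversely, assume~\eqref{eq:parity}. After changing the signs of the
coordinates in $B$, the homogeneous parts of the $n$ equalities are $v(L)=0$ on
secants and $v(L)=2v_{p(L)}$ on tangents. Let $\vv$ be a solution, and put
$u\defeq v(U)$ and $u'\defeq v(\Pi\setminus U)$. Summing over the secants and
over the tangents gives
\[
  qu+(q-r)u'=0,\qquad u+(r+1)u'=2u .
\]
Hence $u=u'=0$, and $v(\Pi)=0$. We apply Lemma~\ref{lem:rank} to $\mathbf{d}$,
with $\mathcal{E}$ the set of secants. Since $\kappa_P\leq1<q/2$, it gives
$\vv=\mathbf{0}$. So $\vx$ is a vertex.

A set $B$ with~\eqref{eq:parity} exists if and only if the indicator vector of
the secants lies in the binary column space of $\mathsf{H}$. As $q+1$ is odd,
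this space contains the all-ones vector, so we may replace the secants by the
tangents. The columns of $\mathsf{H}$ are the lines of the dual plane, and the
theorem of~\cite{BBW} completes the proof.
\end{proof}

\subsection{Higher Dimensions}

The incidence matrices of points and hyperplanes in higher dimensions are also
square, and their fundamental cones are given by~\eqref{eq:cone} with
hyperplanes in place of lines. Here the answer to our question is different.

\begin{theorem}\label{th:higher}
Let $t\geq3$ and let $q$ be a prime power. The point--hyperplane incidence
matrix of $\PG(t,q)$ has no minimal pseudo-codeword of full support.
\end{theorem}

\begin{proof}
Suppose that $\vomega$ is one. The proof of Lemma~\ref{lem:peaks} gives a
hyperplane $L_0$ such that all other hyperplanes have a peak. Define $\mu_L$,
$\sigma\geq0$, and $\varepsilon_P$ as in the proof of Theorem~\ref{th:main}.
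Let $\lambda\defeq(q^{t-1}-1)/(q-1)\geq3$ and $\nu\defeq q^{t-1}$. A point lies
on $\lambda+\nu$ hyperplanes, two points on $\lambda$, and three non-collinear
points on $\lambda-\nu/q$. Summing $\omega(L)$ over the hyperplanes through $P$
gives
\begin{equation}\label{eq:design}
  \lambda\lVert\vomega\rVert_1+\nu\,\omega_P
  =2\sum_{L\ni P}\mu_L+\sigma\varepsilon_P .
\end{equation}

Any two points lie on a hyperplane with a peak, so the largest entry $M$ occurs
at a single point $P_1$. Let $P_2$ carry the next largest entry $M'$. Comparing
\eqref{eq:design} at $P_1$ and at $P_2$ gives
$\nu(M-M')=\sigma(\varepsilon_{P_2}-\varepsilon_{P_1})$. Hence $P_2\in L_0$ and
$P_1\notin L_0$. Two points with entry $M'$ would both be in $L_0$, so they
would not be collinear with $P_1$. They would then lie on $\nu/q\geq2$
hyperplanes missing $P_1$, none of which has a peak. So $P_2$ is unique.

For any other point $P$, let $\mathcal{L}_P$ be the set of hyperplanes through
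$P$ that miss both $P_1$ and $P_2$. Its size is $\nu$ if $P$ is on the line
$P_1P_2$, and $\nu-\nu/q$ otherwise. Comparing~\eqref{eq:design} at $P_2$ and
at $P$ gives
\[
  \nu(M'-\omega_P)
  =2\sum_{L\in\mathcal{L}_P}(M'-\mu_L)+\sigma(1-\varepsilon_P).
\]
At a point with the third largest entry this implies
$\nu\geq2|\mathcal{L}_P|$, so $q=2$. For $P\in L_0\setminus\{P_2\}$ the sum
then has $\nu/2$ terms, each at most $M'-\omega_P$. Hence $\mu_L=\omega_P$ for
all $L\in\mathcal{L}_P$. Thus a hyperplane that misses $P_1$ and $P_2$ takes
its largest entry at each of its $\lambda$ points in $L_0$. It differs from
$L_0$ and has no peak, a contradiction.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The minimal pseudo-codewords of full support have a short description that
depends only on the order of the plane, while those with one zero are already
exponentially numerous in $q$. We have no matching upper bound for the latter,
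and we do not know whether their number is $2^{O(q)}$. We also leave open
whether, for $q$ a power of $2$, the fundamental polytope of $\PG(2,q)$ has
totally fractional vertices other than the vectors
$\big|\frac{q}{q+1}\mathbf{1}-\vc\big|$ and those of Theorem~\ref{th:unital}.

\begin{thebibliography}{9}

\bibitem{KLF} Y.~Kou, S.~Lin, and M.~P.~C. Fossorier, ``Low-density
parity-check codes based on finite geometries: a rediscovery and new results,''
\emph{IEEE Trans. Inform. Theory}, vol.~47, pp.~2711--2736, 2001.

\bibitem{VSKTV} P.~O. Vontobel, R.~Smarandache, N.~Kiyavash, J.~Teutsch, and
D.~Vukobratovic, ``On the minimal pseudo-codewords of codes from finite
geometries,'' in \emph{Proc. IEEE Intern. Symp. Inform. Theory},
pp.~980--984, 2005. arXiv:cs/0508019.

\bibitem{VS} P.~O. Vontobel and R.~Smarandache, ``On minimal pseudo-codewords
of Tanner graphs from projective planes,'' in \emph{Proc. 43rd Allerton Conf.},
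2005. arXiv:cs/0510043.

\bibitem{SW} R.~Smarandache and M.~Wauer, ``Bounds on the pseudo-weight of
minimal pseudo-codewords of projective geometry codes,'' 2005.
arXiv:cs/0510049.

\bibitem{SV} R.~Smarandache and P.~O. Vontobel, ``Pseudo-codeword analysis of
Tanner graphs from projective and Euclidean planes,'' \emph{IEEE Trans. Inform.
Theory}, vol.~53, pp.~2376--2393, 2007. arXiv:cs/0602089.

\bibitem{FWK} J.~Feldman, M.~J. Wainwright, and D.~R. Karger, ``Using linear
programming to decode binary linear codes,'' \emph{IEEE Trans. Inform. Theory},
vol.~51, pp.~954--972, 2005.

\bibitem{KV} R.~Koetter and P.~O. Vontobel, ``Graph covers and iterative
decoding of finite-length codes,'' in \emph{Proc. 3rd Intern. Conf. on Turbo
Codes and Related Topics}, pp.~75--82, 2003.

\bibitem{BE} S.~G. Barwick and G.~L. Ebert, \emph{Unitals in Projective
Planes}. New York: Springer, 2008.

\bibitem{BBW} A.~Blokhuis, A.~E. Brouwer, and H.~A. Wilbrink, ``Hermitian
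unitals are code words,'' \emph{Discrete Math.}, vol.~97, pp.~63--68, 1991.

\end{thebibliography}

\end{document}
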